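# A square-root law for the Lorenz ordering of generalised Pareto samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lorenz curves of finite-mean generalised Pareto distributions are totally ordered by the Gini index. We determine how often random samples inherit this order. For two independent samples of size $N$ from populations with Gini indices $G_1<G_2$, the probability of observing the correct ordering tends, as $N\to\infty$, to
$$\sqrt{\frac{G_2-G_1}{G_1+G_2-2G_1G_2}},$$
which is always less than one. The rank of the largest violation is asymptotically negative binomial with shape $1/4$.

Both results are instances of a law for strictly Lorenz-ordered populations that, once scaled to mean one, have distinct, positive and finite densities at zero and separated upper tails. The limit is explicit when the ratio of the second sample size to the first tends to a positive integer or to infinity. For other positive ratios, we bound it on both sides.

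For two samples from the same generalised Pareto distribution with $G>2/3$, the probability is asymptotic to a constant multiple of $N^{-(1-G)/(2G)}$. For the classic Pareto distribution with $1/3<G<1$, it has a positive limit.

## 1. Introduction

In an information production process, sources such as authors or households hold unequal amounts of items such as citations or income. The strongest comparison between two such systems is that their Lorenz curves are nested, for then all Lorenz-consistent inequality indices agree (Atkinson, 1970). In practice, the comparison is made between finite samples.

Bertoli-Barsotti et al. (2024) proposed the *Gini-stable* curves $L^{(N,G)}$ as a model for the Lorenz curve of $N$ observations with Gini index $G$. They proved that these curves are nested in both parameters and converge to the Lorenz curves of the generalised Pareto distribution (GPD). They regard the total ordering as a crucial property of the model, but point out that their construction is deterministic. In this paper, we ask how likely the ordering is to hold for random samples.

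Uniform consistency of empirical Lorenz curves (Goldie, 1977) does not answer this question, because all Lorenz curves meet at both endpoints. Difficulties in the tails are well known in dominance testing (Schluter & Trede, 2002; Davidson & Duclos, 2013). To our knowledge, however, the probability of observing a true Lorenz ordering has not been evaluated. For two samples from the same exponential distribution, Cunden et al. (2021) proved that the probability of nested curves tends to zero, and Jain et al. (2024) obtained the bound $O((N/\log N)^{-1/16})$. See also Cunden et al. (2025) for related orders.

Our proofs use several earlier ideas. The passage from majorisation to integrated random walks is due to Cunden et al. (2021). The decomposition into cycles with symmetric areas comes from Sinai (1992) and Vysotsky (2010). Counting the minimisers of a tilted integral is related to the arguments of Vysotsky (2008) and Dembo et al. (2013). The closest exact result known to us concerns a single sequence: Vysotsky (2007) showed that the arrival times $T_i$ of a unit Poisson process satisfy $\sum_{i\le k}(T_i-ci)\ge0$ for all $k$ with probability $\sqrt{1-c}\,e^{-c/2}$, where $0\le c\le1$.

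In Section 2, we identify the Gini-stable vectors as expected order statistics. Section 3 presents the main result, an exact law for ordered populations. Section 4 treats equal populations and gives sharp asymptotics for heavy tails. The longer proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Lorenz curves of samples and populations

For a nonzero vector $0\le x_1\le\dots\le x_N$, the Lorenz curve $L$ linearly interpolates the points $(k/N,\sum_{i\le k}x_i/\sum_{i\le N}x_i)$, $k=0,\dots,N$. The normalised Gini index of the vector is
$$\mathcal G=1-\frac{2}{N-1}\sum_{k=1}^{N-1}L(k/N).\tag{1}$$

Lorenz curves are scale invariant, so **all populations are scaled to have mean one**. A population with quantile function $Q$ then has the Lorenz curve $\int_0^uQ(t)\,dt$.

Throughout, $X_1\le\dots\le X_N$ and $Y_1\le\dots\le Y_M$ are the order statistics of two independent i.i.d. samples. Their Lorenz curves are $\hat L_X$ and $\hat L_Y$, and
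$$P_{N,M}=\Pr\big(\hat L_X(u)\ge\hat L_Y(u)\text{ for all }u\in[0,1]\big).$$
We write $(T_i)$ and $(T_i')$ for the arrival times of two independent unit-rate Poisson processes.

### 2.2. Generalised Pareto distributions

For $G\in(0,1)$, put $\xi=2-1/G$. The distribution $\mathrm{GPD}(G)$, which has mean one and Gini index $G$, has the quantile function
$$Q_G(u)=\frac{1-\xi}{\xi}\left((1-u)^{-\xi}-1\right),\tag{2}$$
read as $-\log(1-u)$ when $\xi=0$. Its density at zero is $G/(1-G)$. Its variance is infinite if and only if $G\ge2/3$.

### 2.3. Gini-stable families as expected samples

The following ancillary result links Gini stability to sampling. It reduces to the classical description of expected order statistics by a moment problem (Mallows, 1973; Kadane, 1974).

**Proposition 1.** *For each $N\ge2$, let $0\le x_{1,N}\le\dots\le x_{N,N}$ have mean one and Lorenz curve $L^{(N)}$. The following are equivalent.*

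*(i) All the vectors have the same normalised Gini index, $L^{(N)}\ge L^{(N+1)}$ for all $N$, and $x_{N,N}/N\to0$.*

*(ii) The $x_{k,N}$ are the expected order statistics of a distribution on $[0,\infty)$ with mean one.*

*In this case, $L^{(N)}$ converges to the Lorenz curve of that distribution.*

**Proof.** See Appendix A.1. □

By Proposition 2 and Eq. (8) of Bertoli-Barsotti et al. (2024), it follows that $L^{(N,G)}$ is the Lorenz curve of the expected order statistics of $\mathrm{GPD}(G)$. The ordering of the Gini-stable curves is thus a statement about averages of samples. We now turn to the samples themselves.

## 3. Samples from ordered populations

### 3.1. The square-root law

Let the $X$- and $Y$-samples come from populations with quantile functions $Q_1,Q_2$ and Lorenz curves $L_1,L_2$. We assume:

* **(A1)** $L_1(u)>L_2(u)$ for all $u\in(0,1)$.
* **(A2)** $Q_j(u)\sim u/f_j$ as $u\downarrow0$, where $0<f_1<f_2<\infty$.
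* **(A3)** $\limsup_{u\downarrow0}Q_1(1-u/b)/Q_2(1-u)<1$ for every $b>1$.

Thus $f_j$ is the density at zero, and (A3) separates the upper tails. Put
$$c=f_1/f_2\in(0,1).$$

**Theorem 1.** *Assume (A1)–(A3), and let $N\to\infty$ with $M/N\to r\in(0,\infty]$. Then $P_{N,M}$ converges to a limit $\Pi(c,r)$ that depends only on $c$ and $r$. If $r$ is a positive integer or $r=\infty$, then*
$$\Pi(c,r)=\sqrt{\frac{1-c}{1+c/r}}.\tag{3}$$
*For every $r\in(0,\infty]$,*
$$\frac{\sqrt{1-c}}{1+c/r}\le\Pi(c,r)\le\sqrt{1-c}.\tag{4}$$

**Proof.** See Appendices A.2–A.4. □

In particular, checking whether the empirical curves are nested is not a consistent way of detecting Lorenz dominance between such populations.

**Corollary 1.** *Let the populations be $\mathrm{GPD}(G_1)$ and $\mathrm{GPD}(G_2)$, where $0<G_1<G_2<1$. Then (A1)–(A3) hold with $c=\frac{G_1(1-G_2)}{G_2(1-G_1)}$. In particular,*
$$\lim_{N\to\infty}P_{N,N}=\sqrt{\frac{G_2-G_1}{G_1+G_2-2G_1G_2}}.$$

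**Proof.** Condition (A2) follows from (2). The ratio $Q_1'(u)/Q_2'(u)=c^{-1}(1-u)^{\xi_2-\xi_1}$ decreases strictly from $1/c$ to $0$. Hence $Q_1-Q_2$ starts at zero, increases, and then decreases. Its integral is zero, which gives (A1). If $\xi_1\ge0$, the ratio in (A3) tends to zero. If $\xi_1<0$, then (A3) follows from $Q_1(1-)=1-1/\xi_1<Q_2(1-)\le\infty$. □

### 3.2. Location of the largest violation

Let $J_N$ be the smallest $k\in\{0,\dots,N\}$ that minimises $(\hat L_X-\hat L_Y)(k/N)$. This difference is concave between consecutive points $k/N$. Therefore $J_N=0$ if and only if $\hat L_X\ge\hat L_Y$ everywhere.

**Theorem 2.** *Assume (A1)–(A3), and let $N\to\infty$ with $M/N\to m$, a positive integer. Then $J_N$ converges in distribution to a random variable $J$ with*
$$\mathbb E z^J=\left[\frac{1-c}{1+c/m}\sum_{k\ge0}\binom{(m+1)k}{k}\left(\frac{c\,m^m z}{(m+c)^{m+1}}\right)^k\right]^{1/2},\qquad 0\le z\le1.\tag{5}$$
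*For $m=1$, this is the negative binomial distribution*
$$\Pr(J=k)=\sqrt{\frac{1-c}{1+c}}\;\frac{\Gamma(k+1/4)}{\Gamma(1/4)\,k!}\left(\frac{4c}{(1+c)^2}\right)^k,\qquad k\ge0,$$
*with mean $c/(1-c)^2$.*

**Proof.** See Appendices A.2 and A.3. □

The shape $1/4$ also appears in the law of the time of the maximum of an integrated Brownian bridge (Majumdar et al., 2010).

**Example 1.** Table 1 evaluates the formulae. Its last three rows use Gini indices reported by Bertoli-Barsotti et al. (2024). They describe the continuous GPD models, not the original datasets.

**Table 1.** Limiting probabilities of the correct ordering, and the mean of $J$ for equal sample sizes.

| Populations | $G_1$ | $G_2$ | $\Pi(c,1)$ | $\Pi(c,\infty)$ | $\mathbb EJ$ |
|---|---|---|---|---|---|
| uniform, exponential | 1/3 | 1/2 | 0.577 | 0.707 | 2.0 |
| Sweden, US | 0.32 | 0.40 | 0.415 | 0.542 | 8.2 |
| UK, US | 0.38 | 0.40 | 0.205 | 0.284 | 141.4 |
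| RePEc, DBLP | 0.75 | 0.82 | 0.454 | 0.584 | 5.6 |

**Remark 1.** Under the assumptions of Theorem 1, Appendix A.2 shows that the violations have depth $O_P(N^{-2})$ and occur at ranks that are bounded in probability. For any $k_N\to\infty$, the curves are therefore correctly ordered on $[k_N/N,1]$ with probability tending to one.

## 4. The limiting case of equal populations

Now let both samples have size $N$ and come from one population, with distribution function $F$ and quantile function $Q$. Any observed ordering is then spurious. The square-root law still applies, with the random ratio of the two sample means taking the place of $c$.

We distinguish two kinds of behaviour at the lower endpoint:

* **(B0)** $Q$ is twice continuously differentiable on some $[0,u_0]$, and $Q(0)=0<Q'(0)$.
* **(B1)** $Q$ is Lipschitz on some $[0,u_0]$, and $Q(0)>0$.

Here $Q(0)$ means $Q(0+)$. Every GPD satisfies (B0), whereas the classic Pareto (Lotkaian) distribution satisfies (B1).

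For $1<\alpha<2$, define
$$W_k=\sum_{j\le k}\left((T_j')^{-1/\alpha}-T_j^{-1/\alpha}\right),\qquad W=\lim_{k\to\infty} W_k,\qquad\mathcal E=\{W_k>0\text{ for all }k\ge1\}.$$
The series converges absolutely, because its terms are almost surely $O(j^{-1/\alpha-1/2}\log j)$. Put
$$\kappa_\alpha=\Pr(\mathcal E),\qquad C_\alpha=\mathbb E\big[\sqrt{W/2};\,\mathcal E\big].$$

**Theorem 3.** *Let $1-F$ be regularly varying with index $-\alpha$, where $1<\alpha<2$, and let $a_N=Q(1-1/N)$. Then $\kappa_\alpha>0$, $0<C_\alpha<\infty$, and:*

*(i) under (B0), $P_{N,N}\sim C_\alpha\sqrt{a_N/N}$;*

*(ii) under (B1), $P_{N,N}\to\kappa_\alpha$.*

**Proof.** See Appendix A.6. □

For lighter tails, we obtain only an upper bound.

**Proposition 2.** *If (B0) holds and $F$ has finite moments of all orders in $(0,2)$, then $P_{N,N}\le N^{-1/4+o(1)}$.*

**Proof.** See Appendix A.5. □

**Example 2.** For $\mathrm{GPD}(G)$ with $2/3<G<1$, we have $\alpha=G/(2G-1)$, and (2) gives
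$$P_{N,N}\sim C_\alpha\sqrt{\frac{1-G}{2G-1}}\;N^{-(1-G)/(2G)}.$$
Eleven of the fifteen datasets in Table 2 of Bertoli-Barsotti et al. (2024) have Gini indices in this range. The decay is very slow: for $G=0.9$, the rate is $N^{-1/18}$. Proposition 2 covers $G\le2/3$.

For the classic Pareto distribution, $G=1/(2\alpha-1)$. Hence, if $1/3<G<1$, two arbitrarily large samples from the same population are Lorenz-ordered with probability bounded away from zero.

## 5. Conclusion

The Gini-stable curves describe expected order statistics, and their total ordering passes to random samples only in part. Under (A1)–(A3), the limiting probability that it does so depends on the populations only through the ratio of their densities at zero. For GPD samples of equal size, it is an elementary function of the two Gini indices. For equal heavy-tailed populations, the same law gives the sharp rate at which spurious dominance disappears under (B0), while under (B1) it does not disappear.

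We have not found closed forms for $\Pi(c,r)$ at non-integer $r$, or for $C_\alpha$ and $\kappa_\alpha$. Theorem 1 does not cover populations whose density at zero vanishes or is infinite.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

Linear interpolation gives
$$L^{(N+1)}\!\left(\tfrac kN\right)=\left(1-\tfrac kN\right)L^{(N+1)}\!\left(\tfrac k{N+1}\right)+\tfrac kN\,L^{(N+1)}\!\left(\tfrac{k+1}{N+1}\right).$$
Summing over $k$ and using (1), we find that consecutive Gini indices satisfy
$$\mathcal G_{N+1}-\mathcal G_N=\frac2{N-1}\sum_{k=1}^{N-1}\big(L^{(N)}-L^{(N+1)}\big)(k/N).$$
Thus nesting and equal Gini indices force $L^{(N)}(k/N)=L^{(N+1)}(k/N)$ for all $k$. The converse holds by convexity. On taking differences, these equalities are equivalent to
$$(N+1)x_{k,N}=(N+1-k)x_{k,N+1}+kx_{k+1,N+1}.\tag{6}$$
This also holds for $N=1$ if we set $x_{1,1}=1$. Expected order statistics satisfy (6), and the expected maximum of $N$ i.i.d. integrable variables is $o(N)$. So (ii) implies (i).

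Assume (i), and put $b_{i,j}=x_{i+1,i+j+1}\,i!\,j!/(i+j+1)!\ge0$. Then (6) reads $b_{i,j}=b_{i+1,j}+b_{i,j+1}$. By Hausdorff's moment theorem, $b_{i,j}=\int u^i(1-u)^j\,\nu(du)$ for a probability measure $\nu$ on $[0,1]$. Consequently,
$$L^{(N)}(k/N)=\int\Pr\big(\mathrm{Bin}(N-1,u)<k\big)\,\nu(du),$$
and $L^{(N)}(t)\to\nu[0,t]$ at every continuity point $t\in(0,1)$. Hence $\nu[0,t]$ is convex and at most $t$ on $(0,1)$. Also, $\nu\{1\}=\lim x_{N,N}/N=0$.

Therefore $\nu$ has a nondecreasing density $Q$. The representation of $b_{i,j}$ is now the usual formula for the expected order statistics of the distribution with quantile function $Q$. □

### A.2. Reduction to Poisson processes

Assume the hypotheses of Theorem 1, and write $\Delta=\hat L_X-\hat L_Y$. We may take
$$X_i=Q_1(U_i),\quad Y_i=Q_2(U_i'),\quad U_i=T_i/T_{N+1},\quad U_i'=T_i'/T_{M+1}'.$$
The sample means $\bar X,\bar Y$ tend to one in probability. Let
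$$I_1(s)=\int_0^sT_{\lceil t\rceil}\,dt,\qquad I_2(s)=\int_0^sT'_{\lceil t\rceil}\,dt.$$
Both are almost surely asymptotic to $s^2/2$. We first prove that
$$\lim_{K\to\infty}\liminf_{N\to\infty}\Pr\big(\Delta>0\text{ on }[K/N,1)\big)=1.\tag{7}$$

*Lower ranks.* Choose $\eta>0$ with $(1-\eta)/f_1>(1+\eta)/f_2$. By (A2), for small $\delta>0$, with probability tending to one,
$$\hat L_X(u)\ge\frac{(1-\eta)I_1(Nu)}{f_1\bar XNT_{N+1}},\qquad\hat L_Y(u)\le\frac{(1+\eta)I_2(Mu)}{f_2\bar YMT'_{M+1}}\qquad(0\le u\le\delta).$$
If $u\ge K/N$ and $K$ is large, both $Nu$ and $Mu$ are large. So $\Delta>0$ on $[K/N,\delta]$ with probability arbitrarily close to one.

*Upper ranks.* Almost surely, $T_j/j$ is bounded away from zero and infinity. By the symmetry of uniform order statistics, for large $b$ the inequalities
$$1-U_{N+1-j}\ge\frac{j}{bN},\qquad1-U'_{M+1-j}\le\frac{bj}{M}$$
hold for all admissible $j$ with probability arbitrarily close to one.

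Put $v=\max(u,1/N)$ for $u>0$. Then $\lceil Nu\rceil/N\ge v$ and $\lceil Mu\rceil/M\le Cv$ for a constant $C$. For small $v$, the ratio of the slopes of $\hat L_X$ and $\hat L_Y$ at $1-u$ is thus at most
$$\frac{\bar Y}{\bar X}\cdot\frac{Q_1(1-v/b)}{Q_2(1-Cbv)}.$$
By (A3), there is $\delta'>0$ such that the second factor is bounded by a constant less than one for $v\le\delta'$. Integrating from the right endpoint gives $\Delta>0$ on $[1-\delta',1)$, again with probability arbitrarily close to one.

*Middle ranks.* On $[\delta,1-\delta']$, positivity with probability tending to one follows from (A1) and the uniform consistency of empirical Lorenz curves (Goldie, 1977). This proves (7).

For fixed $k$, (A2) gives
$$f_1N^2\Delta(k/N)\longrightarrow D_k:=I_1(k)-\frac{c}{r^2}I_2(rk)$$
in probability. For $r=\infty$, the last term is read as $ck^2/2$. Almost surely, the numbers $D_0=0,D_1,D_2,\dots$ are distinct and $D_k/k^2\to(1-c)/2>0$. They therefore have a unique minimiser $J$. Together with (7), this shows that $J_N\to J$ in distribution. In particular,
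$$P_{N,M}\to\Pi(c,r):=\Pr(J=0)=\Pr(D_k\ge0\text{ for all }k).$$

For finite $r$, put $x_i=T_i$ and $y_i=cT_i'/r$, and define
$$R(t)=\#\{i:y_i\le t\}-r\,\#\{i:x_i\le t\},$$
$$A(t)=\frac1r\int_0^tR(s)\,ds=\frac1r\sum_i(t-y_i)_+-\sum_i(t-x_i)_+.\tag{8}$$
The process $R$ jumps by $+1$ at rate $r/c$ and by $-r$ at rate $1$. Each jump is upward with probability $p=r/(r+c)$.

### A.3. Integer ratios: proof of Eq. (3) and Theorem 2

Let $r=m$ be a positive integer, so that
$$D_k=\sum_{i\le k}x_i-\frac1m\sum_{i\le mk}y_i.$$
Let $\sigma_0=0$, and let $\sigma_1<\sigma_2<\dots$ be the times at which $R$ jumps to zero. There are only finitely many, because $R$ has positive drift; we set the remaining $\sigma_n$ equal to $\infty$. If $\sigma_n<\infty$, let $k_n$ be the number of downward jumps up to $\sigma_n$. The number of upward jumps is then $mk_n$, so (8) gives $A(\sigma_n)=D_{k_n}$.

*The minimiser occurs at a return.* Suppose that $J=k\ge1$. The inequality $D_k<D_{k-1}$ implies $x_k<y_{mk}$, and $D_k<D_{k+1}$ implies $x_{k+1}>y_{mk}$. Thus $R$ jumps to zero at time $y_{mk}$. It follows that $J=k_n$, where $n$ minimises $A(\sigma_n)$ over the finite return times, including $\sigma_0$.

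*Cycle areas are symmetric.* Consider a completed cycle whose successive states are $0,s_1,\dots,s_{\ell-1},0$, with all $s_i\ne0$. Its area is $m^{-1}\sum_is_ie_i$, where the holding times $e_i$ are i.i.d. exponential and independent of the jumps. Reversing the order of the jumps replaces $s_i$ by $-s_{\ell-i}$. This preserves both the probability of the cycle and its number of downward jumps. Hence, given $\sigma_1<\infty$ and $k_1$, the area $A(\sigma_1)$ is symmetric and has no atoms.

*The generating function.* For $0<z\le1$, let $\phi(z)=\mathbb E[z^{k_1};\sigma_1<\infty]$. Counting the visits of the jump chain to zero gives
$$g(z):=\frac1{1-\phi(z)}=\sum_{k\ge0}\binom{(m+1)k}{k}\big(p^m(1-p)z\big)^k.$$

Weight each completed cycle by $z$ to the power of its number of downward jumps, and divide by $\phi(z)$. This defines a probability law on cycles under which the area is still symmetric and has no atoms.

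Sparre Andersen's theorem states that, for i.i.d. increments with such a law, the first $n$ partial sums are all negative with probability $\binom{2n}{n}4^{-n}$ (Feller, 1971, Ch. XII). Applying it to the cycles in reverse order, we get
$$\mathbb E\big[z^{k_n};\ \sigma_n<\infty,\ A(\sigma_n)<A(\sigma_j)\text{ for all }j<n\big]=\binom{2n}{n}4^{-n}\phi(z)^n.$$
By the strong Markov property, the conditional probability that no later return has a smaller value of $A$ is $\Pi(c,m)$. Summing over $n$ yields
$$\mathbb Ez^J=\Pi(c,m)\,(1-\phi(z))^{-1/2}=\Pi(c,m)\sqrt{g(z)}.\tag{9}$$

*The constant.* Setting $z=1$ gives $\Pi(c,m)^2=1-\phi(1)$, the probability that the jump chain never returns to zero. By the Kesten–Spitzer–Whitman theorem (Spitzer, 1976, §4), this probability is the limit of the number of sites visited in $n$ steps, divided by $n$.

Our chain visits every integer between zero and its running maximum, and only finitely many negative integers. The limit is therefore its mean step:
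$$\Pi(c,m)^2=p-m(1-p)=\frac{1-c}{1+c/m}.$$
This proves (3) for integer $r$, and (9) becomes (5). For $m=1$, we have $g(z)=(1-4cz/(1+c)^2)^{-1/2}$, which gives the negative binomial law. □

### A.4. Arbitrary ratios: proof of Eq. (4) and the case $r=\infty$

Let $0<r<\infty$. The function $I_1(s)-cI_2(rs)/r^2$ is concave between consecutive integers. So it is nonnegative everywhere if and only if all $D_k\ge0$.

The convex conjugates of $I_1(s)$ and $cI_2(rs)/r^2$ are $\sum_i(t-x_i)_+$ and $r^{-1}\sum_i(t-y_i)_+$. Conjugation reverses order, so the condition is equivalent to $A\ge0$ everywhere. Thus $\Pi(c,r)=h(0)$, where
$$h(x)=\Pr\Big(\int_0^t(x+R(s))\,ds\ge0\text{ for all }t\ge0\Big).$$
The function $h$ is nondecreasing. When the process starts at zero, the first jump must be upward, so $h(0)=p\,h(1)$. We claim that
$$\int_0^1h(x)h(1-x)\,dx=1-c.\tag{10}$$
This implies $h(0)^2\le1-c\le h(1)^2$, which is (4).

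To prove (10), extend $R$ to the whole real line with stationary independent increments. Its drift is $d=(r/c)(1-c)>0$. For each $v\in\mathbb R$, the function $t\mapsto\int_0^t(R(s)-v)\,ds$ attains its minimum. The minimisers are nondecreasing in $v$, so the minimiser $\tau(v)$ is unique for all but countably many $v$.

If $v$ is also outside the countable range of $R$, then $\tau(v)$ is the time of an upward jump across $v$. Since $R(t)\sim dt$ as $|t|\to\infty$, we have $\tau(v)\sim v/d$.

For an upward jump time $t$, let $\omega(t)\le1$ be the Lebesgue measure of $\{v:\tau(v)=t\}$. Then
$$\frac1S\sum_{0<t\le S}\omega(t)\to d\qquad(S\to\infty).$$
The convergence is almost sure. It also holds in mean, because the sum is bounded by a Poisson count.

Given an upward jump at $t$, the increments after $t$ and the reversed increments before $t$ are independent copies of $R$. So, for $v=R(t)-x$ with $0<x<1$, the time $t$ is a minimiser with probability $h(x)h(1-x)$. By Mecke's formula for Poisson processes, the expectation of the average above equals
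$$\frac rc\int_0^1h(x)h(1-x)\,dx.$$
Comparing this with $d$ proves (10).

Finally, as $r\to\infty$, we have $I_2(rk)/(rk)^2\to1/2$ almost surely, uniformly in $k\ge1$. For $r=\infty$, the variable $\inf_{k\ge1}D_k/k^2$ is almost surely nonzero. Hence $\Pi(c,r)\to\Pi(c,\infty)$, and (4) gives $\Pi(c,\infty)=\sqrt{1-c}$. This completes the proof of Theorem 1. □

### A.5. Lower ranks for equal populations, and proof of Proposition 2

Fix $\gamma\in(0,1)$, and put
$$K=\lfloor N^\gamma\rfloor,\qquad\theta=K^{-1/2}\log^2N.$$
Below, $N$ is large and $C$ denotes constants that depend only on $F$ and $\gamma$.

Write $X_i=Q(U_i)$ and $Y_i=Q(U_i')$ with uniform order statistics. Let $\mathcal F$ be generated by $U_i,U_i'$ for $i>K$. We may take
$$U_i=U_{K+1}T_i/T_{K+1},\qquad U_i'=U'_{K+1}T_i'/T'_{K+1}\qquad(i\le K),$$
with the Poisson processes independent of $\mathcal F$. Let $S_X,S_Y$ be the sample totals, and let $\tilde S_X,\tilde S_Y$ be the totals over $i>K$.

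Let $\Omega$ be the event that $S_Y\ge3N/4$ and that, for every $i\le N$, each of $NU_i$, $NU_i'$, $T_i$, $T_i'$ lies within $\sqrt i\log^2N$ of $i$. Chernoff bounds give $\Pr(\Omega^c)=O(1/N)$. Put $\delta=u_0/2$. Under either (B0) or (B1), on $\Omega$,
$$\sum_{i\le k}|X_i-Y_i|\le \frac{Ck^{3/2}\log^2N}{N}\quad(k\le\delta N),\qquad S_Y-\tilde S_Y\le CK.\tag{11}$$
In particular, $\tilde S_Y\ge N/2$ on $\Omega$.

Define the events
$$\mathcal A(\varepsilon)=\Big\{\sum_{i\le k}\big(T_i-(1-\varepsilon)T_i'\big)\ge0\text{ for all }k\le K\Big\},$$
$$\mathcal B=\big\{\hat L_X(k/N)\ge\hat L_Y(k/N)\text{ for all }k\le K\big\}.$$

**Lemma 1.** *If $0<\varepsilon<1$ and $K\varepsilon^2>2$, then*
$$\sqrt{\frac\varepsilon{2-\varepsilon}}\le\Pr(\mathcal A(\varepsilon))\le\sqrt{\frac\varepsilon{2-\varepsilon}}\left(1-\frac2{K\varepsilon^2}\right)^{-1}.$$
*Consequently, $\Pr(\mathcal A(\varepsilon))\le2\sqrt\varepsilon$ for all $\varepsilon\ge2K^{-1/2}$.*

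**Proof.** By Appendix A.3 with $m=1$ and $c=1-\varepsilon$, the defining inequalities hold for all $k\ge1$ with probability $\sqrt{\varepsilon/(2-\varepsilon)}$. This gives the lower bound.

The random walk $s_k=T_k-(1-\varepsilon)T_k'$ has steps with mean $\varepsilon$ and variance at most $2$. Doob's inequality for the reversed martingale $s_k/k$ shows that the event $\{s_k\ge0\text{ for all }k\ge K\}$ has probability at least $1-2/(K\varepsilon^2)$.

This event and $\mathcal A(\varepsilon)$ are both increasing in the independent steps, so they are positively correlated by Harris's inequality. On their intersection, the inequalities hold for all $k$. This gives the upper bound. □

**Lemma 2.** *Assume (B0), and put $\tilde\varepsilon=1-\tilde S_X/\tilde S_Y$. For a suitable $C\ge1$, the $\mathcal F$-measurable variables*
$$\varepsilon^\pm=|\tilde\varepsilon|\pm C\big(\theta+|\tilde\varepsilon|K/N\big)$$
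*have the following properties on $\Omega$. The event $\mathcal B$ implies $\mathcal A(\varepsilon^+)$. If $S_X\le S_Y$, then $\mathcal A(\varepsilon^-)$ implies $\mathcal B$.*

**Proof.** The function $\psi(u)=Q(u)/(uQ'(0))$ is Lipschitz near zero, with $\psi(0)=1$. On $\Omega$, uniformly in $i\le K$,
$$NX_i/Q'(0)=\psi(i/N)\,T_i\,(1+O(\theta)),$$
and likewise for $Y_i$. Moreover,
$$\frac iN|T_i-T_i'|\le4\theta(T_i+T_i').$$
For $i\le4\log^4N$, this holds because $i/N\le\theta$. For larger $i$, it follows from $T_i\ge i/2$ and $|T_i-T_i'|\le2\sqrt i\log^2N$.

Since $\psi(i/N)=1+O(i/N)$, we obtain, uniformly in $\varepsilon\in[0,1]$ and $i\le K$,
$$\frac{N}{Q'(0)}\big(X_i-(1-\varepsilon)Y_i\big)=T_i-(1-\varepsilon)T_i'+O\big((\theta+\varepsilon K/N)(T_i+T_i')\big).\tag{12}$$

Let $\varepsilon^*=1-S_X/S_Y$. The event $\mathcal B$ says that $\sum_{i\le k}(X_i-(1-\varepsilon^*)Y_i)\ge0$ for all $k\le K$. These inequalities remain true if $\varepsilon^*$ is increased. By (11),
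$$\varepsilon^*=\tilde\varepsilon+O(\theta+|\tilde\varepsilon|K/N).$$
Apply (12) with $\varepsilon=\max(\varepsilon^*,0)$, absorb the error into the coefficients of $T_i$ and $T_i'$, and sum over $i\le k$. Both claims follow. □

Under (B0), the two lemmas give
$$\Pr(\mathcal B\cap\Omega\mid\mathcal F)\le\Pr(\mathcal A(\varepsilon^+)\mid\mathcal F)\le\min\big(1,\,C\sqrt{|\tilde\varepsilon|+\theta}\big).\tag{13}$$

**Proof of Proposition 2.** On $\Omega$, we have $|\tilde\varepsilon|\le C(|S_X-S_Y|/N+\theta)$. Hence (13) and Jensen's inequality yield
$$P_{N,N}\le C/N+C\sqrt{\mathbb E|S_X-S_Y|/N+\theta}.$$
For every $q\in(1,2)$, a sum of $N$ centred i.i.d. variables with finite $q$-th moment has $q$-th absolute moment $O(N)$ (von Bahr & Esseen, 1965). So $\mathbb E|S_X-S_Y|=O(N^{1/q})$. Letting $q\uparrow2$ and $\gamma\uparrow1$ completes the proof. □

### A.6. Proof of Theorem 3

We keep the notation of Appendix A.5. Put $\varepsilon_N=a_N/N=N^{1/\alpha-1+o(1)}$, and choose $\gamma$ with $2(1-1/\alpha)<\gamma<1$. Then $\theta=o(\varepsilon_N)$.

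**Step 1: the largest observations.** Put $d_j=(Y_{N+1-j}-X_{N+1-j})/a_N$ for $j\le N$, and $d_j=0$ for $j>N$. We claim that
$$(d_j)_{j\ge1}\Rightarrow\big((T_j')^{-1/\alpha}-T_j^{-1/\alpha}\big)_{j\ge1}\text{ in }\ell^1,\qquad\limsup_{N\to\infty}\mathbb E\sum_j|d_j|<\infty.\tag{14}$$
Convergence of finitely many coordinates is the classical limit theorem for the upper order statistics under regular variation.

Both samples are sorted, so
$$\sum_i|X_i\wedge x-Y_i\wedge x|=\int_0^x\big|\#\{i:X_i>t\}-\#\{i:Y_i>t\}\big|\,dt.$$
The expectation of the integrand is at most $\sqrt{2N(1-F(t))}$. For $x=\eta a_N$ with $\eta>0$ fixed, Karamata's theorem therefore bounds the expected integral by $C\eta^{1-\alpha/2}a_N$ for large $N$. The number of observations above $\eta a_N$ is bounded in probability. Letting $\eta\downarrow0$ gives
$$\lim_{n\to\infty}\limsup_{N\to\infty}\Pr\Big(\sum_{j>n}|d_j|>t\Big)=0\qquad(t>0),$$
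which proves convergence in $\ell^1$. For the moment bound, take $\eta=1$ and use $\int_{a_N}^\infty2N(1-F(t))\,dt=O(a_N)$.

Given all the other arrival times, $T_1'$ is uniform on $(0,T_2')$. It follows that $W$ and all the $W_k$ are almost surely nonzero, so $\inf_k|W_k|>0$. Also, $\mathcal E$ occurs whenever $T_1'$ is small enough. Thus $\kappa_\alpha>0$ and $C_\alpha>0$. By (14), $\mathbb E|W|<\infty$, so $C_\alpha<\infty$.

**Step 2: all but the lowest ranks.** Put $w_j=d_1+\dots+d_j$, $\tilde w=w_{N-K}$ and $\lambda_k=\hat L_Y(k/N)$. Direct calculation gives
$$H_k:=\frac{S_X}{a_N}(\hat L_X-\hat L_Y)(k/N)=w_N\lambda_k-(w_N-w_{N-k}).\tag{15}$$
Let $\mathcal E_N=\{w_j>0\text{ for }1\le j\le N-K\}$, which belongs to $\mathcal F$. By Step 1,
$$(\tilde w,\mathbf 1_{\mathcal E_N})\Rightarrow(W,\mathbf 1_{\mathcal E}).\tag{16}$$

For $\eta>0$ and a positive integer $n$, let $\mathcal C\in\mathcal F$ be the event on which
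$$\min_{1\le j\le N-K}|w_j|>\eta,\qquad\sum_{n<j\le N-K}|d_j|<\eta^2,$$
$$|\tilde S_Y/N-1|<\eta,\qquad\frac{|\tilde w|}N\sum_{j\le n}Y_{N+1-j}<\eta^2.$$
By Step 1 and the law of large numbers, we can make $\limsup_N\Pr(\mathcal C^c)$ arbitrarily small by choosing first $\eta$ small and then $n$ large.

Work on $\mathcal C\cap\Omega$, with $\eta$ small and $N$ large. By (11), $\sum_{j>N-K}|d_j|=o(1)$ uniformly. For $j\le n$,
$$|H_{N-j}-w_j|=|w_N|(1-\lambda_{N-j})\le2\eta^2+o(1)<\eta,$$
so $H_{N-j}$ has the sign of $w_j$. All the $w_j$ with $n<j\le N-K$ have the sign of $w_n$. Thus $\hat L_X\ge\hat L_Y$ implies $\mathcal E_N$.

Conversely, suppose that $\mathcal E_N$ holds. Then $w_N>\eta/2$, and $H_{N-j}>0$ for $1\le j\le n$. For $\delta N\le k<N-n$, the ordinate $\lambda_k$ is at least a constant $c_0>0$ that depends only on $F$. Hence
$$H_k\ge c_0\eta/2-\eta^2-o(1)>0.$$
For the remaining ranks, we use (11).

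* Under (B1), $\lambda_k\ge k/(CN)$ for $1\le k\le\delta N$. Therefore $|w_N-w_{N-k}|/\lambda_k\le C\sqrt N\log^2N/a_N\to0$.
* Under (B0), $\lambda_k\ge k^2/(CN^2)$ for $K<k\le\delta N$. Therefore $|w_N-w_{N-k}|/\lambda_k\le C\theta/\varepsilon_N\to0$.

In each range, (15) gives $H_k>0$. We conclude that, on $\mathcal C\cap\Omega$, the event $\{\hat L_X\ge\hat L_Y\}$ coincides with $\mathcal E_N$ under (B1), and with $\mathcal E_N\cap\mathcal B$ under (B0). Together with (16), this proves (ii).

**Step 3: the lowest ranks under (B0).** We have $\tilde\varepsilon=a_N\tilde w/\tilde S_Y$. The event $\{\tilde S_Y\ge N/2\}$ belongs to $\mathcal F$ and contains both $\Omega$ and $\mathcal C$. On this event, (13) gives
$$\varepsilon_N^{-1/2}\Pr(\mathcal A(\varepsilon^\pm)\mid\mathcal F)\le C\sqrt{1+|\tilde w|}.\tag{17}$$
By (14), the right-hand side is bounded in $L^2$. The Cauchy–Schwarz inequality then yields
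$$\Pr(\mathcal B\cap\Omega\cap\mathcal C^c)\le C\sqrt{\varepsilon_N\Pr(\mathcal C^c)}.$$

On $\mathcal C\cap\mathcal E_N\cap\Omega$, we have $S_X<S_Y$, so Lemma 2 places $\mathcal B$ between $\mathcal A(\varepsilon^-)$ and $\mathcal A(\varepsilon^+)$. On $\mathcal C\cap\mathcal E_N$, we have $\tilde w>\eta$ and $\varepsilon^\pm/\varepsilon_N=\tilde w+o_P(1)$. Since $K\varepsilon_N^2\to\infty$ and $\varepsilon_N\to0$, Lemma 1 gives, on this event,
$$\varepsilon_N^{-1/2}\Pr(\mathcal A(\varepsilon^\pm)\mid\mathcal F)=\sqrt{\tilde w/2}+o_P(1).$$
The bound (17) allows us to take expectations. As $\Pr(\Omega^c)=o(\sqrt{\varepsilon_N})$, we obtain
$$\limsup_{N\to\infty}\left|\frac{P_{N,N}}{\sqrt{\varepsilon_N}}-\mathbb E\big[\sqrt{\tilde w/2};\,\mathcal E_N\big]\right|\le C\limsup_{N\to\infty}\sqrt{\Pr(\mathcal C^c)},$$
where $C$ does not depend on $\eta$ or $n$. The right-hand side can be made arbitrarily small. By (16) and uniform integrability, the expectation tends to $C_\alpha$. This proves (i). □
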